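# Sharp limits for locating topological domains when contacts decay with distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topologically associating domains (TADs) appear as dense diagonal blocks in networks obtained by thresholding Hi-C data. Wang et al. (2019) proved that a fixed number of long blocks can be recovered exactly when edge probabilities are piecewise constant. We ask how far this extends when the probabilities depend on genomic distance. We assume independent edges, abutting domains, and fixed probabilities $f(d)>g(d)$ within and between domains at distance $d$, with bounded odds ratio. For a single boundary there is a sharp threshold. The boundary can be located with an error that is bounded in probability if $\liminf d^2KL(g(d)\|f(d))>1$, and it can be neither located nor detected consistently if the $\limsup$ is below 1. For inverse-square profiles, which arise when Poisson counts with $1/d$ decay are thresholded at two reads, we go further. Above the threshold we find the exact exponent of the minimax error tail. At the threshold the optimal error among $n$ bins is $n^{U}$, where $U$ asymptotically follows the arcsine law. Above the threshold we also find the critical exponent for the growth of the number of domains, and the optimal resolution below it.

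## 1. Introduction

Chromosomes fold into contiguous regions, called TADs, whose loci contact one another more often than they contact the rest of the genome (Dixon et al., 2012). Hi-C experiments count these contacts for every pair of genomic bins. The counts also fall steadily with the distance $d$ between the bins, roughly as $1/d$ on megabase scales in human cells (Lieberman-Aiden et al., 2009).

Several statistical treatments regard TADs as constant blocks on a constant background. Lévy-Leduc et al. (2014) fitted such a model by dynamic programming, and Brault et al. (2017) proved consistency for a fixed number of blocks. Wang et al. (2019) thresholded the counts to a binary network and used CTCF binding sites as candidate boundaries. They showed that their likelihood, suitably initialized, exactly recovers a fixed number of blocks of linear size. Distance decay enters their method in a final testing step, through profiles $f>g$ inside and outside a domain, but it is absent from their theorem. They leave a growing number of domains to future work.

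Optimality theory exists for change points in sequences (Verzelen et al., 2023) and for spatial networks with independent community labels (Gaudio and Jin, 2026). Neither setting covers a boundary between two similar domains. Such a boundary is visible only through the pairs that cross it, and the evidence can be spread over every scale of distance.

In this paper we determine the limits that decay places on any method. Our contributions are as follows.

i) For one boundary and general profiles, we find a sharp threshold for localization, and we show how much an evenly spaced set of CTCF sites lowers it.

ii) For inverse-square profiles above the threshold, we find the exact exponent of the minimax probability of missing the boundary by more than $r$ bins.

iii) At the threshold we find the exact limiting minimax risk, which is given by the arcsine law. One estimator, which needs no knowledge of $f$ or $g$, is optimal in both ii) and iii).

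iv) For inverse-square profiles above the threshold, we find how many domains can be recovered simultaneously, and at what resolution.

The closest earlier work lies outside genomics. Viewing edges as intervals links the problem to random covering (Shepp, 1972; Fan, 2002) and to inverse-square percolation (Aizenman and Newman, 1986). Our averaged likelihood ratio is a discrete version of the multiplicative chaos of Barral and Mandelbrot (2002), and the threshold in i) corresponds to their nondegeneracy condition. Arias-Castro et al. (2008) found the analogous threshold for detecting a path in a tree. We use the size-biasing method of Kahane and Peyrière (1976) and Lyons (1997). We also use the fractional union bound of Gallager (1965), whose random coding exponent has the same form as the exponent in ii). To our knowledge, the minimax results ii)–iv) have no counterpart in these works.

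Section 2 gives the model, the estimators and the theorems. Section 3 applies them to thresholded counts, and Section 4 discusses limitations. The theorems are proved in Appendix A.

## 2. Methods

### 2.1 Model description

The bins are $1,\dots,n$, and *cut* $s$ lies between bins $s$ and $s+1$. A pair $e=\{i<j\}$ has length $|e|=j-i$. It *crosses* $s$ if $i\le s<j$.

A set $T$ of cuts, the boundaries, partitions the bins into domains. Under $\mathbb P_T$ the entries of the adjacency matrix are independent, with

$$
\mathbb P_T(A_e=1)=\begin{cases} g(|e|)&\text{if } e \text{ crosses a boundary},\\ f(|e|)&\text{otherwise.}\end{cases}
$$

The profiles $f$ and $g$ do not depend on $n$. Constant profiles give the model of Wang et al. (2019) with abutting TADs of equal strength. Write

$$
I_d=KL(g(d)\|f(d))=g(d)\log\frac{g(d)}{f(d)}+(1-g(d))\log\frac{1-g(d)}{1-f(d)}.
$$

We first consider one boundary $t$ and write $\mathbb P_t$ for $\mathbb P_{\{t\}}$. Let $D=\lfloor n/4\rfloor$ and fix $\mu\in(0,1]$. The boundary is known to lie in the set $\mathcal S$ of multiples of $\lceil n^{1-\mu}\rceil$ in $[D,n-D]$. These $m\asymp n^\mu$ cuts play the role of CTCF sites. When $\mu=1$, every cut in that range is a candidate. The minimax risk at resolution $r$ is

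$$
\mathcal R_n(r)=\inf_{\tilde t}\ \max_{t\in\mathcal S}\ \mathbb P_t(|\tilde t-t|>r),
$$

where the infimum is over all estimators, including those that know $f$ and $g$.

### 2.2 Parameter estimation

Given positive weights $w_d$, let

$$
N(s)=\sum_{e\text{ crosses }s,\ |e|\le D}w_{|e|}A_e,\tag{2.1}
$$

and let $\hat t$ be the leftmost minimizer of $N$ over $\mathcal S$. This is a wide-window version of the insulation score of Crane et al. (2015). We use either the *unweighted* statistic, with $w_d=1$, or the *likelihood weights*

$$
\lambda_d=\log\frac{f(d)(1-g(d))}{g(d)(1-f(d))}.
$$

### 2.3 Theoretical guarantees

Throughout, $c$ and $C$ are positive constants that depend only on $f$, $g$ and $\mu$. Their values may change from line to line.

**Assumption 2.1.** $0<g(d)<f(d)<1$ for all $d$, and $\sup_d\lambda_d<\infty$.

**Theorem 2.2.** *Suppose Assumption 2.1 holds.*

*(a) If $\liminf_d d^2I_d>\mu$, then with likelihood weights*

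$$\max_{t\in\mathcal S}\mathbb P_t(|\hat t-t|\ge r)\le Cr^{-c}\qquad\text{for all } r\ge1.$$

*If in addition $\mu<1$ or $\sum_dI_d=\infty$, then $\max_{t\in\mathcal S}\mathbb P_t(\hat t\ne t)\to0$.*

*(b) If $\limsup_d d^2I_d<\mu$, then*

$$\liminf_n\mathcal R_n(\varepsilon n)\ge1-C\varepsilon^c\qquad\text{for all }\varepsilon\in(0,1).$$

*Moreover, no test of $T=\emptyset$ against $T\in\{\{t\}:t\in\mathcal S\}$ has both worst-case error probabilities tending to zero.*

The transition occurs when $I_d$ is of order $d^{-2}$. We analyze it for the following profiles.

**Assumption 2.3.** Assumption 2.1 holds, and for some $\alpha>\beta>0$,

$$f(d)=\alpha d^{-2}+O(d^{-3}),\qquad g(d)=\beta d^{-2}+O(d^{-3}).$$

Let $H(a\|b)=a\log(a/b)-a+b$. Under Assumption 2.3, $d^2I_d$ converges to $I=H(\beta\|\alpha)$. Define

$$
\psi(\theta)=(1-\theta)\alpha+\theta\beta-\alpha^{1-\theta}\beta^\theta,
$$

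$$
\gamma=\max_{1/2\le\theta\le1}\frac{\psi(\theta)-1+\theta}{\theta},\qquad
\kappa^*=\max_{0\le\theta\le1}\{\psi(\theta)-1+\theta\}.
$$

When $I>1$, we have $0<\kappa^*<\gamma$ (Appendix A.3).

**Theorem 2.4.** *Suppose Assumption 2.3 holds, $\mu=1$ and $I>1$. For all integers $2\le r\le n/8$,*

$$
r^{-\gamma}e^{-C\sqrt{\log r}}\ \le\ \mathcal R_n(r)\ \le\ Cr^{-\gamma}\log r .
$$

*The unweighted estimator satisfies the upper bound.*

**Theorem 2.5.** *Suppose Assumption 2.3 holds, $\mu=1$ and $I=1$. For every $u\in(0,1)$,*

$$
\lim_n\mathcal R_n(n^u)=1-\frac2\pi\arcsin\sqrt u .
$$

*For the unweighted estimator, $\mathbb P_t(|\hat t-t|>n^u)$ has the same limit, uniformly in $t\in\mathcal S$.*

We now let the number of domains be unknown and growing. Let $\mathcal T$ contain all boundary sets whose domains each have at least $\ell$ bins. Let $\operatorname{dist}(T,T')$ be the Hausdorff distance between $T\cup\{0,n\}$ and $T'\cup\{0,n\}$.

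To estimate $T$, compute the unweighted statistic (2.1) with $D=\lfloor\ell/5\rfloor$ at every cut in $[D,n-D]$. Flag $s$ if

$$
N(s)\le a^*\log D,\qquad a^*=\frac{\alpha-\beta-1}{\log(\alpha/\beta)}.
$$

Let $\hat T$ consist of the flagged cuts $s$ that are the leftmost minimizer of $N$ within distance $2D$ of $s$.

**Theorem 2.6.** *Suppose Assumption 2.3 holds and $I>1$. Let $\ell\to\infty$ and $n/\ell=\ell^{\kappa+o(1)}$ for a fixed $\kappa>0$.*

*(a) If $\kappa<\kappa^*$, then for every $\varepsilon\in(0,\kappa/\gamma)$,*

$$
\max_{T\in\mathcal T}\mathbb P_T\big(\operatorname{dist}(\hat T,T)>\ell^{\kappa/\gamma+\varepsilon}\big)\to0,
$$

$$
\inf_{\tilde T}\max_{T\in\mathcal T}\mathbb P_T\big(\operatorname{dist}(\tilde T,T)>\ell^{\kappa/\gamma-\varepsilon}\big)\to1 .
$$

*(b) If $\kappa>\kappa^*$, then $\inf_{\tilde T}\max_{T\in\mathcal T}\mathbb P_T(\operatorname{dist}(\tilde T,T)\ge\ell/2)\to1$.*

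The proofs are in Appendix A. Four remarks help to interpret the theorems.

1. Under Assumption 2.3, a boundary at a *specified* cut can always be tested consistently. The number of crossing edges has mean about $\beta\log n$ or $\alpha\log n$, and variance $O(\log n)$. The failure when $I<1$ comes entirely from the search over positions. Since $I<\alpha$, no enrichment ratio $\alpha/\beta$ is sufficient when $\alpha\le1$ and $\mu=1$.

2. With up to $K=n/\ell$ domains and $\kappa<\kappa^*$, the optimal resolution is $K^{1/\gamma+o(1)}$. As $\kappa$ passes $\kappa^*$, the exponent of $\ell$ in the optimal error jumps from $\kappa^*/\gamma<1$ to at least 1.

3. The upper bounds in Theorems 2.2, 2.4 and 2.6 remain valid if the edge probabilities are merely *at least* $f$ within domains and *at most* $g$ between them. This allows domain-specific strengths and enriched sub-TADs. To see it, couple the two networks monotonically. For each boundary $t$, the value $N(t)$ can only decrease. The differences $N(s)-N(t)$ used in the proofs can only increase, as can $N(s)$ at cuts more than $D$ from every boundary.

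4. For a fixed number of independent cell types sharing a boundary, Theorem 2.2 holds with $I_d$ and $N$ summed over cell types. Its proof uses only that the pairs contribute independent, bounded log likelihood ratios whose laws under $f$ and under $g$ depend on length alone.

## 3. Results

Wang et al. (2019) obtain their network by thresholding read counts. Our theorems show that under $1/d$ decay the cutoff decides what can be learned.

**Corollary 3.1.** *Fix $a>b>0$ and an integer $k\ge1$. Let the counts $M_e$ be independent and Poisson, with mean $a/|e|$ within domains and $b/|e|$ between them. Set $A_e=\mathbb 1\{M_e\ge k\}$.*

*(a) If $k=1$, a single boundary is recovered exactly with probability tending to one.*

*(b) If $k=2$, Assumption 2.3 holds with $\alpha=a^2/2$ and $\beta=b^2/2$.*

*(c) If $k\ge3$, the impossibility statements of Theorem 2.2(b) hold for all $a$, $b$ and $\mu$.*

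*Proof.* We have $f(d)=(1+O(1/d))(a/d)^k/k!$, and likewise for $g$. Hence Assumption 2.1 holds and $I_d\asymp d^{-k}$. Part (b) is immediate, and Theorem 2.2 gives the other two. ∎

The exponents are easy to evaluate. For $I>1$, Appendix A.3 shows that $\kappa^*=H(a^*\|\beta)$ and

$$
\gamma=\begin{cases}(\sqrt\alpha-\sqrt\beta)^2-1&\text{if }H(\sqrt{\alpha\beta}\,\|\alpha)\ge1,\\ H(a_c\|\beta)&\text{otherwise,}\end{cases}\tag{3.1}
$$

where $a_c\in(\beta,\alpha)$ solves $H(a_c\|\alpha)=1$. Table 1 evaluates these formulas for $k=2$ and twofold enrichment, $a=2b$. The critical depth is then $b=\sqrt{2/(3-\log4)}\approx1.113$.

| $b$ | $I$ | Optimal error for one boundary | $\gamma$ | $\kappa^*$ |
|---|---|---|---|---|
| 1 | 0.81 | order $n$ | – | – |
| 1.113… | 1 | $n^U$, with $U$ arcsine | – | – |
| 1.5 | 1.82 | $O_P(1)$ | 0.20 | 0.13 |
| 2 | 3.23 | $O_P(1)$ | 1 | 0.52 |
| 3 | 7.26 | $O_P(1)$ | 3.5 | 1.75 |

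*Table 1. Limits after thresholding at two reads, with $\mu=1$.*

## 4. Discussion

The exact recovery theorem of Wang et al. (2019) cannot be extended to arbitrary decaying profiles $f>g$, whatever estimator is used. Under inverse-square decay with $\mu=1$, exact recovery fails for every $\alpha$ and $\beta$. Theorems 2.2–2.6 describe what can be achieved instead.

The lower bounds apply to any larger model that contains ours, such as one with inter-TAD gaps or unknown bin biases. The upper bounds are proved only for abutting domains, with the heterogeneity allowed in Remark 3. Corollary 3.1 holds the depth and the count cutoff fixed while the domains grow. It therefore does not assess the data analysis of Wang et al., where the cutoff is a quantile within a window of fixed length.

Open questions include the exact subpolynomial factor in Theorem 2.4 and the case $\kappa=\kappa^*$ of Theorem 2.6.

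## Appendix A. Proofs

### A.1 Notation and a tail bound

Let $\mathcal C_s$ be the set of pairs crossing $s$, and let $\mathcal C_s(R)$ contain those of length at most $R$. The set $\mathcal C_s$ has at most $d$ pairs of length $d$, and exactly $d$ when $d\le s\le n-d$. In the latter case, exactly $\min(d,|s-s'|)$ of them fail to cross another cut $s'$. A pair that crosses both cuts has length greater than $|s-s'|$.

Write $\mathbb E_f$ and $\mathbb E_g$ for expectation when a pair has probability $f(|e|)$ or $g(|e|)$. For given weights, put

$$
U_e=\frac{\exp(-w_{|e|}A_e)}{\mathbb E_f\exp(-w_{|e|}A_e)},\qquad \xi_e=\log U_e,
$$

$$
\xi(F)=\sum_{e\in F}\xi_e,\qquad V_R(s)=\xi(\mathcal C_s(R)).
$$

We write $U_d,\xi_d$ for a generic pair of length $d$. Note that $\mathbb E_fU_e=1$, and that $U_e>1$ when $A_e=0$.

On $[D,n-D]$, the function $V_D$ equals a constant minus $N$, so $\hat t$ maximizes $V_D$. With likelihood weights, $U_e$ is the likelihood ratio of $g$ to $f$, and

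$$d\mathbb P_t/d\mathbb P_\emptyset=e^{\xi(\mathcal C_t)}.$$

Let $h(y)=y(1+\log(1/y))$ for $0<y\le1$, and $h(y)=1$ for $y>1$. This function is nondecreasing.

**Lemma A.1.** *Let $\theta\in[1/2,1)$, $\rho=(1-\theta)/\theta$ and*

$$q_d=\mathbb E_gU_d^{\theta-1}\,(\mathbb E_fU_d^\theta)^\rho.$$

*For any $D$, let $t\in[D,n-D]$, and let $B\subset[D,n-D]$ be a nonempty set of cuts on one side of $t$. Then*

$$
\mathbb P_t\big(N(s)\le N(t)\text{ for some }s\in B\big)\le h\Big(|B|^\rho\max_{s\in B}\prod_{d\le D}q_d^{\min(d,|s-t|)}\Big).
$$

*Proof.* The event $N(s)\le N(t)$ is the event

$$\xi(\mathcal C_s(D)\setminus\mathcal C_t)\ge\xi(\mathcal C_t(D)\setminus\mathcal C_s).$$

Both sets contain $\min(d,|s-t|)$ pairs of each length $d\le D$. Condition on the entries in $\mathcal C_t$. By Markov's inequality, the event has conditional probability at most

$$
G_s=\prod_{e\in\mathcal C_t(D)\setminus\mathcal C_s}U_e^{-\theta}\,\mathbb E_fU_e^\theta .
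$$

The union over $B$ therefore has conditional probability at most

$$\min(1,|B|\max_sG_s)\le\min(1,|B|^\rho\max_sG_s^\rho).$$

Since $\theta\rho=1-\theta$, we have $\mathbb E_tG_s^\rho=\prod_dq_d^{\min(d,|s-t|)}$. As $s$ moves away from $t$, the sets $\mathcal C_t(D)\setminus\mathcal C_s$ increase. Thus $G_s^\rho/\mathbb E_tG_s^\rho$ is a positive martingale of mean one, and its maximum $G^*$ satisfies $\mathbb P_t(G^*\ge z)\le1/z$. Finally,

$$\mathbb E_t\min(1,yG^*)\le\int_0^1\min(1,y/z)\,dz=h(y).\qquad∎$$

### A.2 Proof of Theorem 2.2

Use likelihood weights. The $\xi_d$ are uniformly bounded and $\mathbb E_ge^{-\xi_d}=1$. Hence

$$I_d=\mathbb E_g(e^{-\xi_d}-1+\xi_d)\ge c\,\mathbb E_g\xi_d^2.$$

A Taylor expansion now gives

$$
\log\mathbb E_gU_d^z\le zI_d+Cz^2I_d,\qquad |z|\le1.\tag{A.1}
$$

**Part (a).** Here $\mathbb E_fU_d^\theta=\mathbb E_gU_d^{\theta-1}$ and $(1+\rho)(1-\theta)=\rho$. So (A.1) gives

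$$\log q_d\le-\rho(1-C\rho)I_d.$$

Choose $\rho$ small and $\nu>\mu$ so that $C\rho<1$ and $(1-C\rho)I_d\ge\nu d^{-2}$ for all large $d$.

Let $R\le n$. On either side of $t$, the number of sites with $R\le|s-t|<2R$ is at most $2R/n^{1-\mu}\le2R^\mu$. Lemma A.1 bounds the probability that one of them has $N(s)\le N(t)$ by $h(CR^{-\rho(\nu-\mu)})$. Summing over $R=r,2r,4r,\dots$ proves the tail bound.

If $\mu<1$, take $r=n^{1-\mu}$ to obtain exact recovery. If $\sum I_d=\infty$, apply Lemma A.1 also to the sites within distance $r$. This gives

$$
\mathbb P_t(\hat t\ne t)\le Cr^{-c}+2h\Big(r^\rho\exp\Big(-c\sum_{d\le D}I_d\Big)\Big).
$$

Let $n\to\infty$ and then $r\to\infty$.

**Part (b).** By (A.1), there are $\rho\in(0,1)$ and $\nu\in(0,\mu)$ such that

$$0\le\log\mathbb E_gU_d^\rho\le\rho\nu d^{-2}$$

for all large $d$. The first inequality holds for every $d$.

Partition $\mathcal S$ into groups $B$ using consecutive intervals of length $\varepsilon n$. Let $B(t)$ be the group containing $t$, and put

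$$Z_B=m^{-1}\sum_{s\in B}e^{\xi(\mathcal C_s)}.$$

Change measure, condition on the entries in $\mathcal C_t$, and apply Jensen's inequality:

$$
\sum_B\mathbb E_\emptyset Z_B^{1+\rho}=\frac1m\sum_t\mathbb E_tZ_{B(t)}^\rho\le\frac1m\sum_t\mathbb E_t\Big(\frac1m\sum_{s\in B(t)}e^{\xi(\mathcal C_s\cap\mathcal C_t)}\Big)^\rho .
$$

Split the inner sum into the term $s=t$ and the one-sided blocks $R\le|s-t|<2R$, where $R\le\varepsilon n$ is a power of 2. Since $y\mapsto y^\rho$ is subadditive, we may treat these separately.

The term $s=t$ contributes at most $Cm^{-\rho}n^{\rho\nu}$.

A block contains at most $CmR/n$ sites. As $s$ approaches $t$, the sets $\mathcal C_s\cap\mathcal C_t$ increase, so $\exp(\rho\,\xi(\mathcal C_s\cap\mathcal C_t)/2)$ is a submartingale under $\mathbb P_t$. Doob's $L^2$ inequality, applied over the block, gives

$$
\mathbb E_t\max_se^{\rho\xi(\mathcal C_s\cap\mathcal C_t)}\le4\prod_{R<d\le n}(\mathbb E_gU_d^\rho)^d\le C(n/R)^{\rho\nu}.
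$$

The block thus contributes at most $C(R/n)^{\rho(1-\nu)}$. Summing over $R$,

$$
\sum_B\mathbb E_\emptyset Z_B^{1+\rho}\le C\varepsilon^{\rho(1-\nu)}+Cn^{-\rho(\mu-\nu)}.\tag{A.2}
$$

An interval of radius $\varepsilon n$ meets at most three groups. So every estimator satisfies

$$
\frac1m\sum_t\mathbb P_t(|\tilde t-t|\le\varepsilon n)\le3\,\mathbb E_\emptyset\max_BZ_B\le3\Big(\sum_B\mathbb E_\emptyset Z_B^{1+\rho}\Big)^{1/(1+\rho)}.
$$

With (A.2), this proves the bound on $\mathcal R_n(\varepsilon n)$.

Taking the single group $\mathcal S$ in (A.2) gives $\mathbb E_\emptyset Z_{\mathcal S}^{1+\rho}\le C$. By Hölder's inequality, a test of size $\delta$ has average power at most $C\delta^{\rho/(1+\rho)}$. ∎

### A.3 Inverse-square profiles

From now on Assumption 2.3 holds. We work with either the likelihood weights or the constant weights $w_d=\log(\alpha/\beta)$. The latter give the same estimator as $w_d=1$. In both cases $w_d=\log(\alpha/\beta)+O(1/d)$, so

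$$
\xi_d=\begin{cases}(\alpha-\beta)d^{-2}+O(d^{-3})&\text{if the edge is absent},\\ -\log(\alpha/\beta)+O(d^{-1})&\text{if it is present.}\end{cases}\tag{A.3}
$$

It follows that for $\theta\in[0,1]$,

$$
\log\mathbb E_fU_d^\theta=-\psi(\theta)d^{-2}+O(d^{-3}),\qquad\log\mathbb E_gU_d^{\theta-1}=-\psi(\theta)d^{-2}+O(d^{-3}).\tag{A.4}
$$

A cut is crossed by at most $d$ pairs of length $d$. Errors of order $d^{-3}$ therefore sum to $O(1)$ over any cut.

Put $a_\theta=\alpha^{1-\theta}\beta^\theta$ and

$$
x(\theta)=-\psi'(\theta)=\alpha-\beta-a_\theta\log(\alpha/\beta),
$$

$$
J(\theta)=\theta x(\theta)+\psi(\theta)=H(a_\theta\|\alpha).
$$

Then $J(\theta)-x(\theta)=H(a_\theta\|\beta)$. Also, $J$ increases strictly from $J(0)=0$ to $J(1)=x(1)=I$.

Suppose $I>1$, and let $\theta_c\in(0,1)$ solve $J(\theta_c)=1$. The derivative of $(\psi(\theta)-1+\theta)/\theta$ is $(1-J(\theta))/\theta^2$. So the maximum defining $\gamma$ is attained at $\theta_0=\max(\theta_c,1/2)$. Substituting in each of the two cases gives (3.1) and

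$$
\gamma=1-x(\theta_0)+2(J(\theta_0)-1),\qquad J(\theta_0)\ge1.\tag{A.5}
$$

The function $\psi(\theta)-1+\theta$ is strictly concave and vanishes at 1. It is maximized at the point $\theta_1\in(0,1)$ where $x(\theta_1)=1$, that is, where $a_{\theta_1}=a^*$. Hence

$$
\kappa^*=J(\theta_1)-1=H(a^*\|\beta)>0.\tag{A.6}
$$

If $\theta_1\ge1/2$, then $\gamma\ge\kappa^*/\theta_1$. Otherwise concavity gives $\gamma\ge2\psi(1/2)-1\ge\kappa^*/(1-\theta_1)$. In either case $\gamma>\kappa^*$.

For a cut $t$ and an integer $Q\ge1$, let $\mathcal H_Q$ be the set of pairs in $\mathcal C_t$ that are longer than $Q$ and have an endpoint within $8Q$ bins of the cut. If $Q\le|s-t|\le8Q$, then

$$
\mathcal C_t(Q)\ \subset\ \mathcal C_t\setminus\mathcal C_s\ \subset\ \mathcal C_t(Q)\cup\mathcal H_Q.\tag{A.7}
$$

Let $\Gamma_R(t)$ be the maximum of $\sum_{e\in\mathcal H_Q}|\xi_e|$ over powers of two $Q\le R$.

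**Lemma A.2.** *Let $I=1$ and $\sigma^2=\beta\log^2(\alpha/\beta)$. Suppose the pairs crossing $t$ are independent, with probabilities $\beta d^{-2}+O(d^{-3})$ for $d\le R$ and $O(d^{-2})$ for $d>R$. As $R\to\infty$ with $R\le t\le n-R$, we have $\Gamma_R(t)=O_P(\log\log R)$, and the process*

$$
\frac{v\log R-V_{R^v}(t)}{\sigma\sqrt{\log R}},\qquad 0\le v\le1,
$$

*converges in law, in the uniform topology, to standard Brownian motion.*

*Proof.* By (A.3), $\mathbb Ee^{|\xi_d|}\le1+Cd^{-2}$. The set $\mathcal H_Q$ has at most $16Q$ pairs of each length $d>Q$, so $\mathbb E\exp\sum_{\mathcal H_Q}|\xi_e|\le C$. A union bound over the $O(\log R)$ values of $Q$ proves the first claim.

For $1\le Q\le R$, (A.3) shows that $V_Q(t)$ has mean $\log Q+O(1)$ and variance $\sigma^2\log Q+O(1)$. Now apply the invariance principle of Prokhorov (1956). It states that standardized partial sums of independent centered variables, indexed by their fraction of the total variance, converge to Brownian motion under Lindeberg's condition. That condition holds because the summands are uniformly bounded and the total variance diverges. ∎

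The next lemma shows that a region with no boundary can contain a cut that looks like one.

**Lemma A.3.** *Let $W\subset[R,n-R]$ consist of $R\ge2$ consecutive cuts.*

*(a) For each fixed $\theta\in(0,1]$ there is a constant $C$ such that*

$$
\mathbb P_\emptyset\Big(\max_WV_R\ge x(\theta)\log R-C\sqrt{\log R}\Big)\ge R^{-(J(\theta)-1)_+}e^{-C\sqrt{\log R}}.
$$

*(b) If $I=1$, then for each $\varepsilon>0$ and all large $R$,*

$$
\mathbb P_\emptyset\Big(\max_WV_R\ge\log R-\varepsilon\sqrt{\log R}\Big)\ge e^{-\varepsilon\sqrt{\log R}}.
$$

*Proof.* Write $x=x(\theta)$, $J=J(\theta)$ and $\eta_e=\theta\xi_e-\log\mathbb E_fU_e^\theta$. Let $\mathbb Q_s$ have density $\exp\eta(\mathcal C_s(R))$ with respect to $\mathbb P_\emptyset$. Let $\mathbb Q=R^{-1}\sum_{s\in W}\mathbb Q_s$, and let $Z$ be its density.

Under $\mathbb Q_s$ all pairs remain independent, and those in $\mathcal C_s(R)$ have probability $a_\theta d^{-2}+O(d^{-3})$. For such pairs, $\xi_e$ has mean $xd^{-2}+O(d^{-3})$ and $\eta_e$ has mean $Jd^{-2}+O(d^{-3})$. Both have variance $O(d^{-2})$.

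For $|s'-s|<R$, let $Y(s')=\eta(\mathcal C_s(R)\cap\mathcal C_{s'})$. This sum involves $(d-|s-s'|)_+$ pairs of each length $d\le R$. Hence, under $\mathbb Q_s$,

$$
\mathbb EY(s')=J\log\frac{R}{|s-s'|+1}+O(1).
$$

Put $\Delta_s=\max_{|s'-s|<R}|Y(s')-\mathbb EY(s')|$. For $y>0$, let $p(y)=\mathbb Q_s(\Delta_s\le y)$. By translation invariance, $p(y)$ does not depend on $s$.

The event $\{\Delta_s\le y\}$ is determined by the entries in $\mathcal C_s(R)$, and it has two consequences. First, $Y(s)$ equals $\theta V_R(s)$ plus a constant, so the event

$$
F=\Big\{\max_WV_R\ge x\log R-y/\theta-C\Big\}
$$

occurs. Second, the conditional mean of $Z$ given those entries satisfies

$$
\frac1R\sum_{s'\in W}e^{Y(s')}\le\frac{Ce^y}{R}\sum_{j=1}^R(R/j)^J\le Ce^yR^{(J-1)_+}\log R=:z.
$$

The conditional Markov inequality gives $\mathbb Q_s(F,\,Z\le2z)\ge p(y)/2$. Average over $s$ and change measure back:

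$$
\mathbb P_\emptyset(F)\ge\frac{\mathbb Q(F,\,Z\le2z)}{2z}\ge\frac{p(y)}{4z}.\tag{A.8}
$$

For (a), note that the sets defining $Y(s')$ are nested on each side of $s$, and the total variance is $O(\log R)$. Kolmogorov's maximal inequality gives $p(C\sqrt{\log R})\ge1/2$ for a large enough $C$. Insert this in (A.8).

For (b), take $\theta=1$, so that $\eta=\xi$ and $x=J=1$. If $Q\le|s-s'|<2Q$ with $Q$ a power of 2, then (A.7) gives

$$|Y(s')-V_R(s)+V_Q(s)|\le\Gamma_R(s).$$

Therefore

$$
\Delta_s\le2\max_{1\le Q\le R}|V_Q(s)-\log Q|+\Gamma_R(s)+C.
$$

Brownian motion on $[0,1]$ stays in any given interval around zero with positive probability. By Lemma A.2, $p(\tfrac\varepsilon2\sqrt{\log R})$ is therefore bounded away from zero for large $R$. Insert this in (A.8). ∎

### A.4 Proof of Theorem 2.4

**Upper bound.** Apply Lemma A.1 with constant weights and $\theta=\theta_0$. By (A.4),

$$\log q_d=-\frac{\psi(\theta_0)}{\theta_0d^2}+O(d^{-3}).$$

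For $R\le8D$, a one-sided block $R\le|s-t|<2R$ thus contributes at most

$$h\big(CR^{\rho-\psi(\theta_0)/\theta_0}\big)=h(CR^{-\gamma}).$$

Summing over $R=r,2r,4r,\dots$ gives

$$
\mathbb P_t\big(N(s)\le N(t)\text{ for some }s\in[D,n-D]\text{ with }r\le|s-t|\le8D\big)\le Cr^{-\gamma}\log r.\tag{A.9}
$$

This holds for any $D$. When $D=\lfloor n/4\rfloor$, it covers all candidates at distance at least $r$.

**Lower bound.** Use likelihood weights. Take $4r$ consecutive cuts in $[D,n-D]$. Let $W_1$ be the first $r$ of them and $W_2$ the last $r$. Choose a label $i\in\{1,2\}$ uniformly, and then choose $t$ uniformly in $W_i$.

An estimate within $r$ of $t$ determines the label. So $\mathcal R_n(r)$ is at least the Bayes error for the label, which equals

$$
\tfrac12\mathbb E_\emptyset\min(Z_1,Z_2),\qquad Z_i=\frac1r\sum_{s\in W_i}e^{\xi(\mathcal C_s)}.
$$

Let $\mathcal C^*$ be the set of pairs crossing all $4r$ cuts. Let $\mathcal H$ be the set of pairs longer than $r$ that cross some but not all of them. There are at most $8r$ pairs of each length in $\mathcal H$. So with $\mathbb P_\emptyset$-probability at least $c$, the set $\mathcal H$ contains no edge. On that event,

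$$
Z_i\ge r^{-1}e^{\xi(\mathcal C^*)}\exp\max_{W_i}V_r,\qquad i=1,2.
$$

The event, the factor $e^{\xi(\mathcal C^*)}$ and the two maxima depend on disjoint sets of pairs, so they are independent. The factor has mean one. Lemma A.3(a) at $\theta_0$, together with (A.5), now gives

$$
\tfrac12\mathbb E_\emptyset\min(Z_1,Z_2)\ge r^{x(\theta_0)-1-2(J(\theta_0)-1)}e^{-C\sqrt{\log r}}=r^{-\gamma}e^{-C\sqrt{\log r}}.\tag{A.10}
$$

This completes the proof. ∎

### A.5 Proof of Theorem 2.5

We treat two criteria together.

- The first is $V_{D'}$ with constant weights and $D'=D$. It defines the unweighted estimator.
- The second is $V_{D'}$ with likelihood weights and $D'=n$. It is the full log likelihood ratio.

Fix any sequence $t=t_n\in\mathcal S$ and work under $\mathbb P_t$. Set

$$
\tau=\log D,\qquad L(s)=\exp\{V_{D'}(s)-V_{D'}(t)\},\qquad X(Q)=\log Q-V_Q(t).
$$

For powers of two $Q\le D$, let $B_Q=\{s\in\mathcal S:Q\le|s-t|<2Q\}$. Add all more distant sites to the last block. For large $n$, every $s\in B_Q$ then satisfies $|s-t|\le8Q$. By (A.7) and Lemma A.2, uniformly in $Q$ and $s\in B_Q$,

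$$
\log L(s)=\xi(\mathcal C_s(D')\setminus\mathcal C_t)-V_Q(t)+o_P(\sqrt\tau).\tag{A.11}
$$

**Step 1: an upper bound at all scales.** Each $\exp\xi(\mathcal C_s(D')\setminus\mathcal C_t)$ has mean one, and $|B_Q|\le16Q$. By Markov's inequality, with probability $1-O(1/\tau)$ their sum over $B_Q$ is at most $Q\tau^2$ for every $Q$. Hence, uniformly in $Q$,

$$
\log\sum_{s\in B_Q}L(s)\le X(Q)+o_P(\sqrt\tau).\tag{A.12}
$$

**Step 2: a matching lower bound at each fixed scale.** Fix $v\in(0,1)$, and let $Q$ be the largest power of two not exceeding $D^v$. We claim that

$$
\log\max_{s\in B_Q}L(s)\ge X(Q)-o_P(\sqrt\tau).\tag{A.13}
$$

Fix $\varepsilon\in(0,1)$ and put $R=\lfloor Qe^{-2\varepsilon\sqrt\tau}\rfloor$. For large $n$, the block $B_Q$ contains $Q$ consecutive cuts on at least one side of $t$. Among them we can place at least $e^{2\varepsilon\sqrt\tau}/3$ windows of $R$ cuts, separated by gaps of $R$ cuts.

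No pair of length at most $R$ crosses cuts in two windows, or crosses both $t$ and a cut in a window. So the event in Lemma A.3(b) occurs independently in the different windows, each time with probability at least $e^{-\varepsilon\sqrt\tau}$. With probability tending to one, some cut in these windows therefore satisfies

$$
V_R(s)\ge\log Q-3\varepsilon\sqrt\tau-1.
$$

Let $s^*$ be the leftmost such cut. Its choice depends only on pairs of length at most $R$. Conditionally on those pairs, the sum of $|\xi_e|$ over the longer pairs in $\mathcal C_{s^*}\setminus\mathcal C_t$ has mean at most

$$
C\sum_{d>R}\min(d,2Q)\,d^{-2}\le C(1+\varepsilon\sqrt\tau).
$$

That sum exceeds $\sqrt{\varepsilon\tau}$ with probability at most $C\sqrt\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, (A.11) gives (A.13).

**Step 3: the limit.** By Lemma A.2, $v\mapsto X(D^v)/(\sigma\sqrt\tau)$ converges to Brownian motion. In particular, it is asymptotically equicontinuous in probability. Put

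$$
X_-=\sup_{0\le v\le u}X(D^v),\qquad X_+=\sup_{u\le v\le1}X(D^v).
$$

Apply (A.13) on a finite grid of values $v\in(0,1)\setminus\{u\}$, and then let the mesh tend to zero. Together with (A.12) and $L(t)=1$, this gives

$$
\begin{aligned}
\log\max_{|s-t|\le n^u}L(s)&=X_-+o_P(\sqrt\tau),\\
\log\sum_{|s-t|\le2n^u}L(s)&=X_-+o_P(\sqrt\tau),\\
\log\max_{|s-t|>n^u}L(s)&=X_++o_P(\sqrt\tau),
\end{aligned}\tag{A.14}
$$

where $s$ ranges over $\mathcal S$.

By Lévy's arcsine law, Brownian motion on $[0,1]$ almost surely has a unique maximizer, and this lies in $[0,u]$ with probability $\frac2\pi\arcsin\sqrt u$ (see Mörters and Peres, 2010). Comparing the first and third lines of (A.14) for the first criterion gives

$$
\mathbb P_t(|\hat t-t|\le n^u)\to\tfrac2\pi\arcsin\sqrt u .
$$

The sequence $t_n$ was arbitrary, so the convergence is uniform.

**Step 4: optimality.** Give $t$ the uniform prior on $\mathcal S$. The Bayes rule selects an interval of radius $n^u$ with the largest total likelihood. This total is at least the likelihood of any single cut. So if the selected interval contains $t$, then for the second criterion

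$$
\sum_{|s-t|\le2n^u}L(s)\ge\max_{|s-t|>n^u}L(s).
$$

By the last two lines of (A.14), the probability of this event tends to $\frac2\pi\arcsin\sqrt u$, uniformly in $t$. The Bayes risk is a lower bound for $\mathcal R_n(n^u)$, and the theorem follows. ∎

### A.6 Proof of Theorem 2.6

**Upper bound in (a).** Here $D=\lfloor\ell/5\rfloor$, and we use constant weights. In terms of the unweighted count $N$,

$$
V_D(s)=(\alpha-\beta)\log D-N(s)\log(\alpha/\beta)+O(1),
$$

where the $O(1)$ term is deterministic. So $s$ is flagged exactly when $V_D(s)$ reaches a level $\log D+O(1)$.

Put $r=\lfloor\ell^{\kappa/\gamma+\varepsilon}\rfloor$. We bound three kinds of failure.

- By (A.4) and Markov's inequality for $e^{(\theta_1-1)V_D}$, a given boundary is unflagged with probability at most $CD^{1-\theta_1-\psi(\theta_1)}=CD^{-\kappa^*}$.
- By the same argument for $e^{\theta_1V_D}$, a given cut more than $D$ from every boundary is flagged with probability at most $CD^{-\theta_1-\psi(\theta_1)}=CD^{-1-\kappa^*}$.
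- For a given boundary $t$, some $s$ with $r\le|s-t|\le D$ has $N(s)\le N(t)$ with probability at most $Cr^{-\gamma}\log r$. This is (A.9), which applies because the pairs involved cross no other boundary.

There are at most $n/\ell$ boundaries and $n$ cuts. The total failure probability is therefore at most

$$C(n/\ell)(\ell^{-\kappa^*}+r^{-\gamma}\log r)\to0.$$

When no failure occurs, the flagged cuts form one nonempty cluster around each boundary. Each cluster has diameter at most $2D$, and different clusters are more than $2D$ apart. So $\hat T$ retains exactly the leftmost minimizer in each cluster. That minimizer is within $r$ of the corresponding boundary.

**A product prior.** For both lower bounds, place fixed boundaries so as to create

$$G=\lfloor n/(4\ell)\rfloor-1=\ell^{\kappa+o(1)}$$

segments of $4\ell$ bins, followed by one remaining domain. In each segment, independently, draw a uniform binary label. According to the label, place at most one further boundary, at least $\ell$ bins from both ends of the segment. Every resulting set belongs to $\mathcal T$.

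Pairs that do not lie inside one of these segments carry no information about the labels. The segments themselves are independent experiments. So if the Bayes error for one label is at least $\delta$, any rule identifies all the labels with probability at most $(1-\delta)^G$.

**Lower bound in (a).** Let $r=\lfloor\ell^{\kappa/\gamma-\varepsilon}\rfloor$. Since $\kappa<\gamma$, we have $r=o(\ell)$. In each segment use the two-window prior from the proof of Theorem 2.4.

Boundary sets with different labels are at distance at least $2r+1$. An estimate $\tilde T$ is a set of cuts, so its error is an integer. If that error is at most $\ell^{\kappa/\gamma-\varepsilon}$, it is at most $r$, and $\tilde T$ determines all the labels. By (A.10) we may take $\delta=r^{-\gamma-o(1)}$. Then

$$G\delta=\ell^{\varepsilon\gamma+o(1)}\to\infty,$$

so the probability of success tends to zero.

**Part (b).** In each segment, let the label decide between no boundary and a boundary drawn uniformly from a central window $W$ of $\ell$ cuts. Boundary sets with different labels are at distance at least $\ell$. An estimate with error below $\ell/2$ therefore determines all the labels.

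Within one segment, use likelihood weights. The Bayes error is $\frac12\mathbb E_\emptyset\min(1,Z)$, where

$$Z=\ell^{-1}\sum_{s\in W}e^{\xi(\mathcal C_s)}.$$

With probability at least $c$, the segment has no edge longer than $\ell$. This event is independent of $V_\ell$, and on it $Z\ge\ell^{-1}\exp\max_WV_\ell$.

Apply Lemma A.3(a) at $\theta_1$, where $x(\theta_1)=1$ and, by (A.6), $J(\theta_1)=1+\kappa^*$. It shows that $Z\ge\ell^{-o(1)}$ with probability at least $\ell^{-\kappa^*-o(1)}$. So we may take $\delta=\ell^{-\kappa^*-o(1)}$. Then

$$G\delta=\ell^{\kappa-\kappa^*+o(1)}\to\infty,$$

and again the probability of success tends to zero. ∎
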